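# When Is the Aggregate Loss Enough? Convex Reinsurance of Large Portfolios under the Value-at-Risk Criterion

Claude

*Autonomous unpublished manuscript*

Tan and Weng (2012) found the increasing convex treaty that minimizes an insurer's value-at-risk (VaR) under a profitability constraint and the expectation premium principle. Their treaties depend only on the aggregate loss. This paper asks whether the insurer can do better with an increasing convex function of the individual claims. For $n$ independent and identically distributed claims with finite variance, the answer is decided by the support of the claim distribution. If the support is an interval, the possible gain is $o(\sqrt n)$, uniformly in the profit target. If the support has a gap, however short, an explicit treaty lowers VaR and raises expected profit by amounts of order $\sqrt n$, in the parameter range where the limiting aggregate optimum is a proper change-loss treaty. To leading order, the gain never exceeds that from switching to an aggregate layer, and fixed-benefit portfolios attain this bound. The dichotomy also holds for symmetric treaties in the compound Poisson model. It rests on a large-portfolio form of Ehrhard's Gaussian inequality, which among finite-variance claim distributions holds exactly for those without gaps.

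**Keywords:** value-at-risk (VaR); optimal reinsurance; convex ceded loss function; largest claims reinsurance; Ehrhard inequality

## Introduction

Solvency is assessed on an insurer's total loss, but reinsurance is often written on individual claims. Excess-of-loss treaties, policy-specific quota shares and largest claims covers all use information that the total does not contain. Optimal reinsurance models usually discard this information at the outset.

A classical argument justifies the simplification. Replacing an indemnity by its conditional expectation given the aggregate loss preserves its mean and reduces the retained loss in convex order; see Pesonen (1984), and Taylor (1992) for a related comparison. The argument does not apply to value-at-risk (VaR), which does not respect convex order. Moreover, conditioning need not preserve convexity of the treaty.

Both difficulties arise in the model of Cai *et al.* (2008), who minimized VaR over increasing convex functions of the aggregate loss. Tan and Weng (2012) added a profitability constraint and showed that a demanding profit target leads to a change-loss treaty, which cedes a proportion of the loss above a retention. If convexity is replaced by monotonicity of the retained loss, a layer is optimal instead (Chi and Tan, 2011). Among models with several risks, Acciaio *et al.* (2023) treat general, possibly randomized, treaties. Boonen *et al.* (2025) study separate treaties on each risk, including convex treaties under dependence uncertainty and a normal approximation for large portfolios. To our knowledge, it has not been asked whether the Tan–Weng solution remains optimal among all increasing convex functions of the claims.

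We answer this question for large portfolios of independent and identically distributed (i.i.d.) claims with finite variance. The aggregate solution is optimal up to $o(\sqrt n)$ for all parameter values if and only if the claim distribution has no gap in its support. The scale $\sqrt n$ is that of the insurer's risk capital. The normal limit of the aggregate loss is the same in both cases, so it cannot reveal which case applies.

The main task is to describe the possible laws of the retained loss, which is a concave function of the claims and need not be asymptotically normal. The inequality of Ehrhard (1983) implies that a concave function of a Gaussian vector has the law of an increasing concave function of one normal variable. Paouris and Valettas (2018) and Gozlan *et al.* (2017) derive deviation bounds from this property, and the bounds extend to increasing *convex* functions of exponential or chi-square variables. That extension does not cover retained losses, which are increasing and *concave*. We determine the finite-variance claim distributions for which Ehrhard's property holds in the limit.

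Our proofs adapt the maximum principle of Borell (2003) and the tensorization argument of Bobkov (1997). The new step is to represent the claims by Gaussian variables so that the failure of concavity is small in the stop-loss distance of Gerber (1979). The construction in the presence of a gap uses a mechanism found by Stigler (1973): a sum trimmed at a gap has a non-normal limit.

The next section specifies the model, and the one after it states the limit theorem for retained losses. We then present the reinsurance results, with remarks and two examples, and conclude. Appendix A proves the main results from three lemmas, which are established in Appendix B.

## Claim-based reinsurance model

Let $\mathbf X=(X_1,\dots,X_n)$ consist of i.i.d. nonnegative claims with a fixed law $\nu$, mean $m$ and variance $\sigma^2\in(0,\infty)$. Atoms are allowed, in particular at zero. Put

$$S_n=\sum_{i=1}^nX_i,\qquad \mu_n=nm,\qquad \sigma_n=\sigma\sqrt n,\qquad \bar S_n=\frac{S_n-\mu_n}{\sigma_n}.$$

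Throughout, $Z$ is standard normal with distribution function $\Phi$ and density $\varphi$. The word "increasing" is meant in the weak sense, and $\mathrm{VaR}_\alpha(Y)=\inf\{y:\Pr\{Y>y\}\le\alpha\}$.

Let $\mathcal F$ be the class of increasing convex functions $f$ on $[0,\infty)$ with $0\le f(s)\le s$. Its claim-based counterpart $\mathcal F_n$ consists of the convex functions $F$ on $[0,\infty)^n$ that increase in each coordinate and satisfy

$$0\le F(x)\le x_1+\dots+x_n .$$

Neither symmetry nor additivity is required. The class contains the three kinds of cover named in the introduction, with or without an aggregate deductible. The retained loss is $R_F(x)=\sum_i x_i-F(x)$.

Fix $\alpha\in(0,1)$ and a safety loading $\theta>0$. Under the expectation premium principle, a floor on expected profit is a ceiling $B\ge0$ on the expected ceded loss. The insurer's problem is therefore

$$\text{minimize}\quad J_n(F)=\mathrm{VaR}_\alpha(R_F(\mathbf X))+(1+\theta)E[F(\mathbf X)]\quad\text{subject to}\quad E[F(\mathbf X)]\le B. \tag{1}$$

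We compare three values of this problem:

- $V_n(B)$ is the infimum over $\mathcal F_n$.
- $A_n(B)$ is the infimum over aggregate treaties $f(S_n)$ with $f\in\mathcal F$. This is the Tan–Weng problem.
- $L_n(B)$ is the infimum over aggregate layers $\min\{(S_n-t)_+,l\}$ with $t,l\ge0$.

Clearly $V_n(B)\le A_n(B)$. Layers are generally not convex and serve only as a benchmark.

A *gap* of $\nu$ is an interval $(a,b)$, with $0\le a<b$, such that

$$\nu((a,b))=0,\qquad \nu([0,a])>0,\qquad \nu([b,\infty))>0 .$$

There is no gap exactly when the support of $\nu$ is an interval, or equivalently when its quantile function is continuous on $(0,1)$.

## Large-portfolio reformulation

We begin with the elementary properties of retained losses.

**Lemma 1** For $F\in\mathcal F_n$, the function $R=R_F$ is increasing and concave, and

$$|R(x)-R(y)|\le\sum_{i=1}^n|x_i-y_i|. \tag{2}$$

**Proof** In each coordinate, $F$ is increasing, convex and bounded above by a line of slope one. Its difference quotients therefore lie in $[0,1]$, and so do those of $R$. Concavity is immediate. $\square$

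For independent square-integrable variables, not necessarily identically distributed, (2) implies

$$\mathrm{Var}\,R(X_1,\dots,X_n)\le\sum_{i=1}^n\mathrm{Var}\,X_i; \tag{3}$$

see Bobkov and Houdré (1996, Theorem 1). Standardized retained losses thus have subsequential limits in distribution. The next result describes them.

**Proposition 1** Let $R_n:[0,\infty)^n\to\mathbb R$ satisfy (2). Suppose that, for some constants $c_n$, the variables $Y_n=(R_n(\mathbf X)-c_n)/\sigma_n$ converge in distribution along a subsequence to a real random variable $Y$.

(a) $Y$ has the law of $r(Z)$ for an increasing 1-Lipschitz function $r$.

(b) If the $R_n$ are concave and $\nu$ has no gap, then $r$ is concave.

(c) If $\nu$ has a gap, there is such a sequence of concave $R_n$ for which $r$ is not concave.

Part (b) reduces the problem to one dimension. It says that $z-r(z)$ is increasing and convex, which is the shape required of an aggregate treaty.

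## Optimal treaties and examples

Without a gap, an aggregate treaty asymptotically reproduces the whole distribution of the retained loss at no greater cost.

**Theorem 1** Suppose that $\nu$ has no gap.

(a) Fix $\beta>0$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $n$, every $F\in\mathcal F_n$ with $E[F(\mathbf X)]\le\beta\sigma_n$ admits an $f\in\mathcal F$ such that $E[f(S_n)]\le E[F(\mathbf X)]$ and

$$\sup_{\varepsilon\le u\le1-\varepsilon}\big|\mathrm{VaR}_u(S_n-f(S_n))-\mathrm{VaR}_u(R_F(\mathbf X))\big|\le\varepsilon\sigma_n .$$

(b) For every $\alpha\in(0,1)$ and $\theta>0$,

$$\sup_{B\ge0}\,[A_n(B)-V_n(B)]=o(\sqrt n).$$

For the converse, let $\alpha<1/2$ and define $q$, $d$ and $p$ by

$$q=\Phi^{-1}(1-\alpha),\qquad E[Z\mid Z>d]=q,\qquad p=\Pr\{Z>d\}. \tag{4}$$

The solution $d$ exists, is unique and satisfies $d<q$. Consider the parameter range

$$(1+\theta)p<1,\qquad B_n=\beta\sigma_n,\qquad c:=\frac{\beta}{p(q-d)}\in(0,1). \tag{5}$$

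This is the large-portfolio form of Case (vi) in Table 1 of Tan and Weng (2012), with ceded proportion $c$. The number $d$ is their retention $d_o$ in standard units.

Given a gap $(a,b)$ and an integer $k\ge0$, define

$$G_k(x)=\max_{|I|\le k}\Big\{\sum_{i\in I}(x_i-a)_++\sum_{i\notin I}(x_i-b)_+\Big\}. \tag{6}$$

This is an excess-of-loss cover with retention $b$, under which the insurer may choose $k$ claims whose retention is lowered to $a$. It belongs to $\mathcal F_n$, being a maximum of members of $\mathcal F_n$.

**Theorem 2** Assume $\alpha<1/2$ and (5).

(a) For every $\nu$, we have $(A_n(B_n)-\mu_n)/\sigma_n\to q-\beta/p+(1+\theta)\beta$.

(b) If $\nu$ has a gap $(a,b)$, there are $\varepsilon,\gamma>0$, integers $k_n$ and deductibles $t_n$ such that, for all large $n$, the treaty

$$F_n(x)=\Big(c\sum_i x_i+\varepsilon G_{k_n}(x)-t_n\Big)_+ \tag{7}$$

belongs to $\mathcal F_n$ and satisfies

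$$E[F_n(\mathbf X)]\le B_n-\gamma\sqrt n,\qquad J_n(F_n)\le A_n(B_n)-\gamma\sqrt n .$$

The next result bounds what a gap can be worth.

**Theorem 3** For every $\nu$, $\alpha\in(0,1)$ and $\theta>0$,

$$\sup_{B\ge0}\,[L_n(B)-V_n(B)]_+=o(\sqrt n).$$

If $\nu$ is concentrated on $\{0,b\}$, then also $V_n(B)\le L_n(B)$ for all $n$ and $B$.

Finally, consider the compound Poisson model. The number of claims is Poisson with mean $n$. Independently of it, the severities are i.i.d. copies of a positive variable $C$ with $E[C^2]<\infty$. Now $S_n$ denotes the total, $\mu_n=nE[C]$ and $\sigma_n^2=nE[C^2]$. Treaties are symmetric increasing convex functions of the sequence of claims, padded with zeros, with $0\le F(x)\le\sum_ix_i$. A gap is an interval $(a,b)$, with $0\le a<b$, such that $\Pr\{a<C<b\}=0<\Pr\{C\ge b\}$.

**Theorem 4** Theorems 1 and 2 and the first assertion of Theorem 3 hold in the compound Poisson model.

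**Remark 1** The role of a gap can be read from (6). If $N_n$ counts the claims of size at least $b$, then almost surely

$$G_k(\mathbf X)=\sum_i(X_i-b)_++(b-a)\min\{N_n,k\}. \tag{8}$$

The treaty is convex in the claim amounts but concave in the number of large claims. It supplies a cap, which is valuable under VaR and which a convex aggregate treaty cannot provide.

**Remark 2** A positive minimum claim size creates a gap in the compound Poisson model. It also does so in the individual model whenever policies may be claim-free. Thus Pareto severities supported on $[0,\infty)$ and on $[b,\infty)$ fall on opposite sides of the dichotomy, even with the same tail index greater than two.

**Remark 3** The convergence in Theorem 1 is not uniform in $\nu$, even for bounded claims. Filling the gap of a two-point law with an arbitrarily small amount of probability moves it from Theorem 2 to Theorem 1.

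For the examples, take $\alpha=1\%$, so that $q=2.326$, $d=1.947$ and $p=0.02577$. We compute the limiting expected ceded loss, in units of $\sigma_n$, of treaties that lower the retained VaR to $\mu_n+v\sigma_n+o(\sigma_n)$, where $d<v<q$.

**Example 1** Let each claim have the exponential law or the Pareto law used by Tan and Weng (2012). Both have finite variance and support $[0,\infty)$. The change-loss treaty costs $p(q-v)$. By Theorem 1(a) and inequality (A.4) below, no sequence of convex claim-based treaties has a lower limiting cost.

**Example 2** Let each policy pay a fixed benefit with a fixed probability. Convex claim-based treaties now reproduce layers, at a cost of $\int_v^q(1-\Phi(z))\,dz$. Table 1 compares the two costs. As $v\uparrow q$ their ratio tends to $p/\alpha\approx2.58$, which is the probability equivalent level of Li and Wang (2023) for the normal law.

**Table 1** Limiting expected ceded loss for fixed benefits, in units of $\sigma_n/1000$

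| Target $v$ | Convex aggregate treaty | Convex claim-based treaty | Saving |
|---|---|---|---|
| 2.3 | 0.68 | 0.27 | 60% |
| 2.2 | 3.26 | 1.50 | 54% |
| 2.1 | 5.83 | 3.08 | 47% |
| 2.0 | 8.41 | 5.10 | 39% |

## Conclusion

For large i.i.d. portfolios with finite variance, restricting convex treaties to the aggregate loss is asymptotically harmless for all parameter values exactly when the claim distribution has no gap. With a gap, an excess-of-loss cover offering a limited number of reduced retentions improves both VaR and expected profit throughout the range (5). The improvement is asymptotically bounded by that of an aggregate layer, and fixed-benefit portfolios attain the bound.

We have not determined the exact gain for a general distribution with gaps, or a rate in Theorem 1. Dependent claims and claims with infinite variance also remain to be studied.

## Appendix A

### Derivation of the main results

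We first deduce Proposition 1(a) and (b) from Appendix B and then prove the theorems. Write $\Rightarrow$ for convergence in distribution, $|\cdot|$ for the Euclidean norm and $\mathbf Z=(Z_1,\dots,Z_n)$ for a standard normal vector. The function $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, is concave and satisfies $I''=-1/I$ on $(0,1)$.

**Proof of Proposition 1(a)** Let $\Theta$ be the distribution function of $Y$. Apply Lemma B.1 to a smooth decreasing $\chi$ that equals 1 on $(-\infty,t]$, equals 0 on $[t+h,\infty)$ and has $|\chi'|\le1+1/h$. Since $I\le1$,

$$I(E[\chi(Y)])\le(2+1/h)\,[\Theta(t+h)-\Theta(t)].$$

As $h\downarrow0$, the left side tends to $I(\Theta(t))$. Hence the increasing function $\Phi^{-1}\circ\Theta$ has derivative at least one almost everywhere on the interval $\{0<\Theta<1\}$. Its increment over any subinterval is therefore at least the length of that subinterval.

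Put $r(z)=\inf\{t:\Theta(t)\ge\Phi(z)\}$, so that $r(Z)$ has the law of $Y$. If $r(z)<t<r(z')$, then $\Phi(z)\le\Theta(r(z))\le\Theta(t)<\Phi(z')$, and so $t-r(z)\le z'-z$. Thus $r$ is 1-Lipschitz. $\square$

**Proof of Proposition 1(b)** Fix $\varepsilon>0$ and take $\Gamma$, $K_0$ and $\omega$ from Lemma B.3. Realize the claims as $X_i=\Gamma(Z_i,\xi_i)$, with all $Z_i$ and $\xi_i$ independent. Define

$$H_n(z)=\frac{E[R_n(\Gamma(z_1,\xi_1),\dots,\Gamma(z_n,\xi_n))]-c_n}{\sigma_n},\qquad z\in\mathbb R^n .$$

Applying (3) conditionally on $\mathbf Z$, and then Lemma B.3(a), gives

$$E[(Y_n-H_n(\mathbf Z))^2]\le\varepsilon^2. \tag{A.1}$$

By (2), Lemma B.3(b) and the Cauchy–Schwarz inequality, $H_n$ is $(K_0/\sigma)$-Lipschitz.

We next show that $H_n$ is nearly concave. Since $R_n$ is concave, the average of its values at $(\Gamma(z_i+h_i,\xi_i))_i$ and $(\Gamma(z_i-h_i,\xi_i))_i$ is at most its value at their midpoint. Replace the coordinates of that midpoint by $\Gamma(z_i,\xi_i)$ one at a time. The coordinates are independent, so Lemma B.3(c) applies conditionally at each step. This yields

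$$\tfrac12H_n(z+h)+\tfrac12H_n(z-h)-H_n(z)\le\frac1{\sigma_n}\sum_i|h_i|\,\omega(|h_i|).$$

Split the sum according to whether $|h_i|\le n^{-1/4}$. For $|h|\le D$, the right side is at most

$$\eta_n(D)=\sigma^{-1}\big[D\,\omega(n^{-1/4})+D^2n^{-1/4}\sup\omega\big],$$

which tends to zero for fixed $D$.

Let $w_0,w_1,w_2$ be bounded increasing Lipschitz functions on $\mathbb R$ with

$$w_0\big(\tfrac12(s+t)\big)\ge\tfrac12w_1(s)+\tfrac12w_2(t)\quad\text{for all }s,t. \tag{A.2}$$

Lemma B.2 applies to $u_j=w_j\circ H_n$, with $\eta=\mathrm{Lip}(w_0)\,\eta_n(D)$ and with $M,K$ independent of $n$ and $D$. By (A.1), replacing $H_n(\mathbf Z)$ by $Y_n$ changes each $\Lambda(u_j)$ by at most $\varepsilon$ times a constant depending only on $w_j$. Let $n\to\infty$, then $D\to\infty$, and then $\varepsilon\to0$. We obtain

$$\Phi^{-1}\big(E[\Phi(w_0(Y))]\big)\ge\tfrac12\sum_{j=1}^2\Phi^{-1}\big(E[\Phi(w_j(Y))]\big). \tag{A.3}$$

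Now fix real numbers $z_1,z_2$, and put $t_j=r(z_j)$ and $t_0=(t_1+t_2)/2$. For $T,\delta>0$, choose the following functions, interpolating linearly between the stated values:

- For $j=1,2$, let $w_j=-3T$ below $t_j-\delta$ and $w_j=T$ above $t_j$.
- Let $w_0=-T$ below $t_0-2\delta$ and $w_0=T$ above $t_0-\delta$.

If $s>t_1-\delta$ and $t>t_2-\delta$, the left side of (A.2) equals $T$. Otherwise the right side is at most $-T$. So (A.2) holds. Moreover,

$$E[\Phi(w_j(Y))]\ge\Phi(T)\Phi(-z_j)\quad(j=1,2),\qquad E[\Phi(w_0(Y))]\le\Phi(-T)+\Pr\{Y\ge t_0-2\delta\}.$$

Letting $T\to\infty$ and $\delta\to0$ in (A.3) gives $\Pr\{Y\ge t_0\}\ge\Phi(-(z_1+z_2)/2)$. Since $r$ is continuous and increasing, this means that $r((z_1+z_2)/2)\ge t_0$. A continuous midpoint-concave function is concave. $\square$

The following consequence will be used twice.

**Proposition A.1** Let $F_n\in\mathcal F_n$, for infinitely many $n$, satisfy $E[F_n(\mathbf X)]=O(\sigma_n)$. Along a subsequence,

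$$\frac{R_{F_n}(\mathbf X)-\mu_n}{\sigma_n}\Rightarrow r(Z),\qquad \frac{E[F_n(\mathbf X)]}{\sigma_n}\to E[\psi(Z)],$$

where $r$ and $\psi(z)=z-r(z)$ are increasing and 1-Lipschitz, and $\psi\ge0$. If $\nu$ has no gap, $\psi$ is convex.

**Proof** By (3), the standardized retained losses are bounded in $L^2$. A subsequence therefore converges in distribution, together with its means. These variables are at most $\bar S_n$, and $\bar S_n\Rightarrow Z$, so $r(z)\le z$. The other assertions follow from Lemma 1 and Proposition 1(a) and (b). $\square$

**Proof of Theorem 1** (a) Suppose that there are counterexamples $F_n$ for infinitely many $n$, and apply Proposition A.1. If $\psi\equiv0$, put $f_n=0$. Otherwise put

$$f_n(s)=\lambda_n\sigma_n\left[\psi\Big(\frac{s-\mu_n}{\sigma_n}\Big)+\psi\Big(-\frac{\mu_n}{\sigma_n}\Big)\frac{s-\mu_n}{\mu_n}\right],$$

where $\lambda_n>0$. This function is increasing and convex, vanishes at zero, and has slope at most $\lambda_n(1+\psi(0)\sigma_n/\mu_n)$. Also $E[f_n(S_n)]=\lambda_n\sigma_nE[\psi(\bar S_n)]$, and $E[\psi(\bar S_n)]\to E[\psi(Z)]>0$. We can therefore choose $\lambda_n\to1$ so that $f_n\in\mathcal F$ and $E[f_n(S_n)]\le E[F_n(\mathbf X)]$.

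In both cases $(S_n-f_n(S_n)-\mu_n)/\sigma_n\Rightarrow r(Z)$. The two standardized retained losses thus have the same limit, whose quantile function is continuous. Their quantiles converge to it uniformly on $[\varepsilon,1-\varepsilon]$, contradicting the choice of $F_n$.

(b) By (3) and Chebyshev's inequality, there is a constant $K_\alpha$ such that

$$J_n(F)\ge\mu_n-K_\alpha\sigma_n+\theta E[F(\mathbf X)],\qquad J_n(0)\le\mu_n+K_\alpha\sigma_n .$$

Every treaty that is at least as good as no reinsurance therefore has $E[F(\mathbf X)]\le2K_\alpha\sigma_n/\theta$. Apply (a) with $\beta=2K_\alpha/\theta$ and arbitrarily small $\varepsilon$. $\square$

**Proof of Theorem 2** Put $v=q-\beta/p=(1-c)q+cd$. By (4), $E[(Z-d)_+]=p(q-d)$.

(a) For $0<c'<c$, the treaty $c'(S_n-\mu_n-d\sigma_n)_+$ is feasible for large $n$. Letting $n\to\infty$ and then $c'\uparrow c$ gives the upper bound $v+(1+\theta)\beta$.

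For the lower bound, let $\delta_n=\mathrm{VaR}_\alpha(S_n)$, $d'>d$ and $p_n=\Pr\{\bar S_n>d'\}$. For large $n$ we have $E[S_n\mid\bar S_n>d']\ge\delta_n$. Jensen's inequality then gives, for every $f\in\mathcal F$,

$$E[f(S_n)]\ge p_nf(\delta_n)=p_n\big[\delta_n-\mathrm{VaR}_\alpha(S_n-f(S_n))\big]. \tag{A.4}$$

Since $1/p_n>1+\theta$ for large $n$, it follows that $A_n(B_n)\ge\delta_n-(1/p_n-1-\theta)B_n$. Standardize, let $n\to\infty$, and then let $d'\downarrow d$.

(b) By the central limit theorem,

$$\Big(\bar S_n,\ \frac{\sum_i(X_i-b)_+-nE[(X_1-b)_+]}{\sigma_n},\ \frac{(b-a)(N_n-E[N_n])}{\sigma_n}\Big)\Rightarrow(Z,\ \tau_0Z+U,\ \tau Z+W).$$

Here $\tau_0$ and $\tau$ are constants, and $(U,W)$ is a centred, possibly degenerate, normal vector independent of $Z$. Since there is mass on both sides of the gap,

$$\tau=(b-a)\,\mathrm{Cov}(X_1,\mathbf 1_{\{X_1\ge b\}})/\sigma^2>0 .$$

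Set

$$k_n=\Big\lfloor E[N_n]+\frac{\tau q\sigma_n}{b-a}\Big\rfloor,\qquad g_n=nE[(X_1-b)_+]+(b-a)E[N_n].$$

By (8), $(G_{k_n}(\mathbf X)-g_n)/\sigma_n$ is bounded in $L^2$. Jointly with $\bar S_n$, it converges in distribution to $h(Z)$, where

$$h(z)=\tau_0z+U+\min\{\tau z+W,\tau q\}.$$

The random function $h$ is independent of $Z$ and has a deterministic Lipschitz bound. Its mean $\bar h(z)=E[h(z)]$ is concave, with right derivative $\tau_0+\tau\Pr\{W<\tau(q-z)\}$. This derivative is at least $\tau_0+\tau/2$ for $z<q$ and tends to $\tau_0$ as $z\to\infty$. Hence $\bar h$ is not affine on $(d,\infty)$. By (4) and the strict Jensen inequality, we can choose $\kappa$ with

$$E[\bar h(Z)\mid Z>d]<\kappa<\bar h(q). \tag{A.5}$$

For $0<\varepsilon\le1-c$, put $t_n=c(\mu_n+d\sigma_n)+\varepsilon(g_n+\kappa\sigma_n)$. This is positive for large $n$, so the treaty (7) belongs to $\mathcal F_n$. Jointly with $\bar S_n$, and with convergence of means,

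$$F_n(\mathbf X)/\sigma_n\Rightarrow C_\varepsilon:=\big(c(Z-d)+\varepsilon(h(Z)-\kappa)\big)_+ .$$

We first examine the cost. Dominated convergence gives

$$E[C_\varepsilon]=\beta+\varepsilon p\,\big(E[\bar h(Z)\mid Z>d]-\kappa\big)+o(\varepsilon).$$

By (A.5), this is less than $\beta$ for small $\varepsilon$.

We next examine the retained loss. Since $y_+\ge y$, the event $\{Z-C_\varepsilon\ge v\}$ is contained in

$$\{(1-c)(Z-q)\ge\varepsilon(h(Z)-\kappa)\}.$$

When $\varepsilon\,\mathrm{Lip}(h)\le(1-c)/2$, the latter event is $\{Z\ge\zeta_\varepsilon\}$, where $\zeta_\varepsilon$ is the unique root of $(1-c)(z-q)=\varepsilon(h(z)-\kappa)$. The root is independent of $Z$ and satisfies

$$\frac{|\zeta_\varepsilon-q|}{\varepsilon}\le\frac{2|h(q)-\kappa|}{1-c},\qquad \frac{\zeta_\varepsilon-q}{\varepsilon}\to\frac{h(q)-\kappa}{1-c}\quad(\varepsilon\downarrow0).$$

Dominated convergence now gives

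$$\Pr\{Z-C_\varepsilon\ge v\}\le E[1-\Phi(\zeta_\varepsilon)]=\alpha-\varepsilon\,\varphi(q)\frac{\bar h(q)-\kappa}{1-c}+o(\varepsilon).$$

By (A.5), this is less than $\alpha$ for small $\varepsilon$.

Fix $\varepsilon$ so that both strict inequalities hold. By the portmanteau theorem, $\mathrm{VaR}_\alpha(R_{F_n}(\mathbf X))\le\mu_n+v\sigma_n$ for large $n$. Meanwhile $E[F_n(\mathbf X)]/\sigma_n\to E[C_\varepsilon]<\beta$. Comparison with (a) completes the proof. $\square$

**Proof of Proposition 1(c)** The proof of Theorem 1 uses the absence of gaps only through the concavity of $r$. If that concavity always held for a law with a gap, the conclusion of Theorem 1(b) would hold for that law. This contradicts Theorem 2(b). $\square$

**Proof of Theorem 3** Suppose that the first assertion fails. Then there are $\varepsilon>0$ and, for infinitely many $n$, budgets $B_n$ and feasible treaties $F_n$ with $J_n(F_n)\le L_n(B_n)-\varepsilon\sigma_n$. Since $L_n(B_n)\le J_n(0)$, the estimate in the proof of Theorem 1(b) gives $E[F_n(\mathbf X)]=O(\sigma_n)$.

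Apply Proposition A.1, and put $q=\Phi^{-1}(1-\alpha)$ and $w=r(q)\le q$. The standardized retained VaR under $F_n$ tends to $w$. If $w=q$, then $J_n(F_n)\ge J_n(0)-o(\sigma_n)$, a contradiction. So $w<q$.

Since $r$ and $\psi$ are increasing and $\psi\ge0$,

$$\psi(z)\ge\min\{(z-w)_+,\,q-w\}.$$

Choose $w'$ with $w<w'<\min\{q,w+\varepsilon\}$. For large $n$, the layer from $\mu_n+w'\sigma_n$ to $\mu_n+q\sigma_n$ costs less than $F_n$. Its standardized retained VaR tends to $w'$, which again contradicts the choice of $F_n$.

For the second assertion, take $a=0$ in (8). Then $G_k(\mathbf X)=\min\{S_n,kb\}$. Since $S_n$ is a multiple of $b$, a convex combination $G$ of two consecutive $G_k$ satisfies $G(\mathbf X)=\min\{S_n,t+l\}$. The treaty $(G-t)_+$ belongs to $\mathcal F_n$ and pays $\min\{(S_n-t)_+,l\}$. $\square$

**Proof of Theorem 4** Fix an integer $K\ge2$. Take $Kn$ independent pairs $(P_i,P_i')$, independent of the severities, where $P_i$ is Poisson, $P_i'$ is Bernoulli, and both have mean $1/K$. Couple them so that $P_i'=1$ whenever $P_i\ge1$. Then $E[(P_i-P_i')^2]=K^{-2}$. The totals $N=\sum_iP_i$ and $N'=\sum_iP_i'$ therefore satisfy $E[(N-N')^2]=n/K$.

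By (2), the retained losses on the first $N$ and the first $N'$ severities differ by at most $\sigma_n/\sqrt K$ in $L^2$. By symmetry of the treaty, the latter has the law of a retained loss on $Kn$ i.i.d. policies. Each policy equals a severity with probability $1/K$ and is zero otherwise. This claim law has the same gaps as the Poisson model. The standard deviation of its total is a constant multiple of $\sigma_n$, with the constant in $(0,1]$.

Letting $K\to\infty$ in (3) shows that retained losses in the Poisson model have variance at most $\sigma_n^2$. Likewise, every subsequential limit of standardized retained losses is a weak limit of laws $r_K(Z)$ described by Proposition 1. Monotonicity, the Lipschitz bound and concavity pass to limits of the functions $r_K$. Hence Proposition A.1 holds in the Poisson model.

The remaining arguments use only (8), the central limit theorem and $\tau>0$. These remain valid with $C$ in place of $X_1$ in the centring constants and with $\tau=(b-a)E[C\mathbf 1_{\{C\ge b\}}]/E[C^2]$. $\square$

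## Appendix B

### Auxiliary lemmas

The first lemma follows the method of Bobkov (1997).

**Lemma B.1** Let $Y$ be as in Proposition 1. If $\chi:\mathbb R\to[0,1]$ has a bounded Lipschitz derivative, then

$$I(E[\chi(Y)])\le E[I(\chi(Y))]+E|\chi'(Y)|.$$

**Proof** By considering $\delta+(1-2\delta)\chi$ and letting $\delta\downarrow0$, we may assume that $\chi$ takes values in $[\delta,1-\delta]$. Write $E_k$ for conditional expectation given $X_1,\dots,X_k$. Put

$$M_k=E_k[\chi(Y_n)],\qquad v_k=E_{k-1}[(M_k-M_{k-1})^2].$$

Let $D_k$ be the conditional standard deviation of $\chi(Y_n)$ given all claims except $X_k$. Minkowski's inequality gives $\sqrt{v_k}\le E_k[D_k]$. By (2), for a constant $K$,

$$|M_k-M_{k-1}|\le\min\{1,K(X_k+m)/\sqrt n\}.$$

Since $E[X_1^2]<\infty$, we have $v_k=O(1/n)$ and $E_{k-1}|M_k-M_{k-1}|^3=o(1/n)$. These bounds are deterministic and uniform in $k$.

For $x,y\in[\delta,1-\delta]$ and $0\le v\le1$, Taylor's formula and $I''=-1/I$ give

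$$\sqrt{I(y)^2+v}=I(x)+I'(x)(y-x)+\frac{v-(y-x)^2}{2I(x)}+O\big(|y-x|^3+v|y-x|+v^2\big).$$

It follows that $I(M_{k-1})\le E_{k-1}\sqrt{I(M_k)^2+v_k}+o(1/n)$. Define

$$b_k=E\,\big|\big(I(M_k),E_k[D_1],\dots,E_k[D_k]\big)\big|.$$

The preceding estimate, Jensen's inequality for the Euclidean norm and $\sqrt{v_k}\le E_k[D_k]$ give $b_{k-1}\le b_k+o(1/n)$. Summing over $k$ yields

$$I(E[\chi(Y_n)])\le E[I(\chi(Y_n))]+E\Big[\Big(\sum_kD_k^2\Big)^{1/2}\Big]+o(1). \tag{B.1}$$

Let $Y'$ and $Y''$ be obtained from $Y_n$ by replacing $X_k$ with independent copies $X'$ and $X''$. Then $D_k^2=\frac12E[(\chi(Y')-\chi(Y''))^2\mid\mathbf X]$. By (2), $|Y'-Y''|\le|X'-X''|/\sigma_n$, and both variables lie within $(X_k+X'+X'')/\sigma_n$ of $Y_n$. The mean value theorem gives, for a constant $K'$,

$$D_k^2\le\frac{\chi'(Y_n)^2}{n}+\frac{K'}nE\Big[(X'-X'')^2\min\Big\{1,\frac{X_k+X'+X''}{\sqrt n}\Big\}\,\Big|\,\mathbf X\Big].$$

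The last term has expectation $o(1/n)$, uniformly in $k$. So the square-root term in (B.1) is at most $E|\chi'(Y_n)|+o(1)$. Now let $n\to\infty$. $\square$

The second lemma adapts the argument of Borell (2003). Its hypothesis concerns only bounded displacements, and its error term does not depend on the dimension. For bounded $u:\mathbb R^n\to\mathbb R$, put $\Lambda(u)=\Phi^{-1}(E[\Phi(u(\mathbf Z))])$.

**Lemma B.2** Let $u_0,u_1,u_2:\mathbb R^n\to[-M,M]$ be $K$-Lipschitz, and let $D>0$ and $\eta\ge0$. Suppose that

$$u_0(z)\ge\tfrac12u_1(z+h)+\tfrac12u_2(z-h)-\eta\quad\text{for all }z\text{ and all }|h|\le D .$$

Then $\Lambda(u_0)\ge\frac12\Lambda(u_1)+\frac12\Lambda(u_2)-\eta-4M^2K/D$.

**Proof** Put $U_j(t,z)=\Phi^{-1}(E[\Phi(u_j(z+\sqrt t\,\mathbf Z))])$. These functions are continuous, bounded by $M$ in absolute value, and smooth for $t>0$. Since $\Phi(U_j)$ solves the heat equation,

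$$\partial_tU_j=\tfrac12\Delta U_j-\tfrac12U_j|\nabla U_j|^2 .$$

Concavity of $I$ gives $\varphi(U_j)|\nabla U_j|\le K\,E[\varphi(u_j(z+\sqrt t\,\mathbf Z))]\le K\varphi(U_j)$. Hence $|\nabla U_j|\le K$.

Fix $\varepsilon>0$ and $\gamma>MK(4M/D+\varepsilon)+n\varepsilon/2$. For $0\le t\le1$, $z\in\mathbb R^n$ and $|h|\le D$, define

$$W=U_0(t,z)-\tfrac12U_1(t,z+h)-\tfrac12U_2(t,z-h),$$

$$\Psi=W+\eta+\frac{2M|h|^2}{D^2}+\varepsilon\sqrt{1+|z|^2}+\gamma t .$$

The function $\Psi$ attains its minimum. It is nonnegative when $t=0$, by hypothesis, and when $|h|=D$, because $W\ge-2M$.

Suppose that the minimum is negative. At the minimizer, $t>0$, $|h|<D$ and $W<0$. Let $p_0,p_1,p_2$ be the gradients of $U_0,U_1,U_2$ at their respective arguments. The equations $\nabla_z\Psi=\nabla_h\Psi=0$ give

$$|p_0-\tfrac12(p_1+p_2)|\le\varepsilon,\qquad \tfrac12|p_1-p_2|\le4M/D .$$

Thus $|p_j-p_0|\le4M/D+\varepsilon$ for $j=1,2$, and

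$$(\partial_t-\tfrac12\Delta_z)W=-\tfrac12W|p_0|^2+\tfrac14\sum_{j=1}^2U_j\big(|p_j|^2-|p_0|^2\big)\ge-MK(4M/D+\varepsilon).$$

Since $\Delta\sqrt{1+|z|^2}\le n$, the choice of $\gamma$ gives $(\partial_t-\frac12\Delta_z)\Psi>0$. But $\partial_t\Psi\le0$ and $\Delta_z\Psi\ge0$ at the minimizer, a contradiction.

Hence $\Psi(1,0,0)\ge0$. Let $\gamma$ decrease to its lower bound and let $\varepsilon\downarrow0$. $\square$

The last lemma is the only place where the absence of gaps is used directly.

**Lemma B.3** Suppose that $\nu$ has no gap, and let $\xi$ be a standard logistic variable independent of $Z$. For every $\varepsilon>0$, there are a function $\Gamma:\mathbb R^2\to[0,\infty)$, a constant $K_0$ and a bounded increasing function $\omega$ with $\omega(0+)=0$ such that every $\Gamma(z,\xi)$ is integrable and the following hold.

(a) $\Gamma(Z,\xi)$ has law $\nu$, and $E[\mathrm{Var}(\Gamma(Z,\xi)\mid Z)]\le\varepsilon^2\sigma^2$.

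(b) $E|\Gamma(z,\xi)-\Gamma(z',\xi)|\le K_0|z-z'|$ for all $z,z'$.

(c) For every concave 1-Lipschitz function $\rho$ on $[0,\infty)$ and all $z,h\in\mathbb R$,

$$\Big|E\big[\rho\big(\tfrac12\Gamma(z+h,\xi)+\tfrac12\Gamma(z-h,\xi)\big)\big]-E\big[\rho(\Gamma(z,\xi))\big]\Big|\le|h|\,\omega(|h|).$$

**Proof** Let $Q$ be the quantile function of $\nu$. For $j\ge1$, put $\chi(z)=j^2\tanh(z/j)$, and let $\Theta_j$ be the distribution function of $\chi(Z)+\xi$. Define

$$g=Q\circ\Theta_j,\qquad \Gamma(z,y)=g(\chi(z)+y).$$

The function $g$ is nonnegative and increasing. It is continuous because $\nu$ has no gap. Since $\Theta_j$ is continuous, $\Gamma(Z,\xi)$ has law $\nu$.

As $j\to\infty$, $(\chi(Z)+\xi)/j\to Z$ almost surely, and the corresponding distribution functions converge uniformly to $\Phi$. Hence $\Gamma(Z,\xi)\to Q(\Phi(Z))$ almost surely. All these variables have the same square-integrable law, so the convergence also holds in $L^2$. The limit is a function of $Z$, which proves (a) for large $j$. Fix such a $j$ and put $T=j^2$.

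The logistic density $\ell$ satisfies

$$|\ell'|\le\ell,\qquad \ell(y+w)\le e^{|w|}\ell(y),\qquad \ell(y)\le\Pr\{\xi>y\}.$$

Since $E[g(\xi-T)]\le m$, every translate $g(w+\xi)$ is integrable. For $s\in\mathbb R$ and $|w|\le T$, define

$$\Pi_s(w)=E[g(w+\xi)\mathbf 1_{\{\xi>s\}}]=\int_{s+w}^\infty g(y)\ell(y-w)\,dy .$$

Differentiating the last expression gives

$$\Pi_s'(w)=-g(s+w)\ell(s)-\int_s^\infty g(w+y)\ell'(y)\,dy. \tag{B.2}$$

The first term is continuous in $(s,w)$, and its absolute value is at most $g(s+T)\ell(s)$. This bound tends to zero as $s\to-\infty$. It also does so as $s\to\infty$, because it is at most $E[g(T+\xi)\mathbf 1_{\{\xi>s\}}]$. The first term is therefore bounded and uniformly continuous on $\mathbb R\times[-T,T]$.

The second term of (B.2) is at most $E[g(T+\xi)]$ in absolute value. Replacing $w$ by $w'$ changes it by at most

$$E|g(w+\xi)-g(w'+\xi)|=\big|E[g(w+\xi)]-E[g(w'+\xi)]\big|, \tag{B.3}$$

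and $w\mapsto E[g(w+\xi)]$ is uniformly continuous on $[-T,T]$.

Since $\chi'$ and $\chi''$ are bounded, the derivatives of the functions $z\mapsto\Pi_s(\chi(z))$ have a bound $K_0$ and a bounded modulus of continuity $\omega_0$, both independent of $s$. Letting $s\to-\infty$ and using (B.3) proves (b).

For (c), put $P=\Gamma(z,\xi)$ and $P'=\frac12\Gamma(z+h,\xi)+\frac12\Gamma(z-h,\xi)$. The common modulus of continuity gives

$$\big|E[(P'-P)\mathbf 1_{\{\xi>s\}}]\big|\le|h|\,\omega_0(|h|)\quad\text{for all }s .$$

Both $P$ and $P'$ are increasing functions of $\xi$. Thus $E[(P-t)_+]=\sup_sE[(P-t)\mathbf 1_{\{\xi>s\}}]$, and similarly for $P'$. Their stop-loss premiums therefore satisfy

$$\sup_{t\ge0}\big|E[(P'-t)_+]-E[(P-t)_+]\big|\le|h|\,\omega_0(|h|). \tag{B.4}$$

Finally, $x-\rho(x)$ is increasing and convex with slope at most two. Consequently

$$\rho(x)=\rho(0)+x-\int_{[0,\infty)}(x-t)_+\,\pi(dt)$$

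for a positive measure $\pi$ of mass at most two. Apply (B.4) under the integral, and with $t=0$ to the linear term. This proves (c) with $\omega=3\omega_0$. $\square$
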